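\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\gs}{\gamma_{\mathrm{sf}}}
\newcommand{\go}{\gamma_{\mathrm{of}}}

\begin{document}

\begin{center}
{\Large A one-quarter theorem for the $H^{\infty}$-optimal control of dissipative systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract. We consider the $H^{\infty}$-optimal control problem for a contraction semigroup on a Hilbert space, with bounded control and observation operators, when the disturbance enters the whole state equation and the output consists of the state and the control. Let $\delta_c$ and $\delta_o$ be the best constants in the Hautus inequalities on the imaginary axis, for control and for observation. We prove that the optimal level lies between $1/\delta_c$ and $2/\delta_c$ for state feedback, and is at most $2/\delta_c+2/\delta_o$ for output feedback. Consequently, if each plant in a complex ball of radius $R$ around a dissipative plant can be stabilized, then one controller stabilizes all plants in any given concentric ball of radius less than $R/4$. These constants are the best possible for linear time-invariant controllers, already for matrices. They are cases of exact worst-case formulas, which also bound the solution to the Riccati equation and hold whenever $\|e^{-tA}\|\le e^{-\mu t}$ with $|\mu|$ smaller than the Hautus constants. We also find the exact worst-case effect of delay and preview under full information, and give a convergent finite dimensional approximation of the Riccati solution.

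\medskip

Keywords: $H^{\infty}$-control, robust stability, Riccati equation, distance to unstabilizability, dissipative systems

\medskip

MSC 2020: 93B36, 93B52, 93D09, 47D06

\section{Introduction}

In $H^{\infty}$-optimal control one looks for a stabilizing feedback which makes the worst amplification of the disturbances as small as possible. The reciprocal of the optimal level is the size of the model error that a single controller can tolerate (see \cite{HP}). The problem goes back to \cite{Zames}, and it was reduced to algebraic Riccati equations in \cite{DGKF} for matrices and in \cite{Keulen} for distributed parameter systems. This reduction does not tell for which levels the equations are solvable, or how large their solutions are. An approximation theory for them was developed in \cite{IM}. Our starting point is the paper of Marinoschi \cite{GM}, which treats accretive state operators, assumes that the quadratic coefficient of the Riccati equation is nonnegative and Hilbert-Schmidt, and seeks the solution through one scalar equation for each Fourier mode. Those scalar equations account only for the diagonal entries of the operator equation, so they do not solve it in general. They raise, however, a natural question: how much of the $H^{\infty}$-problem for an accretive operator is decided by scalar data?

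We answer it for the problem in which the whole state is disturbed and penalized. The relevant datum is the least singular value $\delta_c$ of $[\,i\omega+A,\ B\,]$ over all real frequencies. For an accretive matrix this is the distance to the nearest unstabilizable pair (compare \cite{Eising}), and $1/\delta_c$ is always a lower bound for the optimal level. This bound is attained if $A$ is self-adjoint and coercive, by \cite{LR} and \cite{BMR}, and for some further classes of matrices, by \cite{BPR}. Relations between distances of this kind, Riccati equations and stability radii were studied for matrices in \cite{GL} and \cite{RC}. For general systems the Riccati solution may grow exponentially with the dimension; see \cite{Tsiamis} for discrete time. We show that for \emph{every} $m$-accretive $A$ the lower bound is correct within the factor $2$, and that the worst plant is a pure transport which is out of reach of the control during the time $\pi/\delta_c$. No compactness, no analyticity and no sign of the quadratic term are required. Thus the result applies equally to advection-diffusion with incompressible drift and to wave and Schr\"odinger equations. We know of no earlier bound by a universal multiple of $1/\delta_c$ valid for all dissipative systems.

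The closest earlier work as regards the method is on resolvent estimates. Multiplying a trajectory by a scalar weight and applying the Plancherel theorem is the argument of \cite{BZ} and \cite{Miller}, and for unitary groups the latter paper obtains controllability in any time larger than $\pi/\delta_c$. For semigroups without control, Wei \cite{Wei} combined trigonometric weights with accretivity, and Helffer and Sj\"ostrand \cite{HS} optimized the weights by means of scalar Riccati equations. We use these ideas to prove a new sharp inequality for forced and observed trajectories on a half-line, Lemma \ref{L2.1}, from which all our upper bounds follow.

The paper is organized as follows. The main results, Theorems \ref{T1.1} and \ref{T1.2}, are stated after some preliminaries. State feedback is treated in Section 2 and output feedback in Section 3. Section 4 deals with delay, preview and unbounded control operators. In Section 5 we return to the approximation problem of \cite{GM}. The example in Section 6 shows that the bounds in Theorems \ref{T1.1}, \ref{T1.2} and \ref{T4.1} cannot be improved.

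\subsection{Notation and some definitions}

All Hilbert spaces are complex and separable, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The norm of $L^2$ in time is $\|\cdot\|_2$, and $L(X,Y)$ is the space of bounded operators from $X$ to $Y$. We use Datko's theorem \cite{Datko}: a $C_0$-semigroup is exponentially stable if all its orbits are square integrable on $(0,\infty)$.

Fix $\mu\in\mathbb{R}$. For $0<\gamma\le\infty$ let $\lambda_\gamma$ be the increasing solution to
\begin{equation}
\lambda'=1-2\mu\lambda+\gamma^{-2}\lambda^2,\qquad \lambda(0)=0, \label{lam}
\end{equation}
on its maximal interval $[0,T_\gamma)$. If $\gamma<\infty$ and $\mu\gamma<1$, then
\begin{equation}
T_\gamma=\int_0^\infty\frac{dx}{1-2\mu x+\gamma^{-2}x^2}, \label{Tg}
\end{equation}
and otherwise $T_\gamma=\infty$. The function (\ref{Tg}) increases continuously from $0$ to $\infty$. We denote its inverse by $\G$ and put $\G(T)=0$ for $T\le0$. Thus $\gamma>\G(T)$ if and only if $T<T_\gamma$. For $\mu=0$ we have
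\[
\lambda_\gamma(t)=\gamma\tan(t/\gamma),\qquad \lambda_\infty(t)=t,\qquad \G(T)=2T/\pi\quad(T>0).
\]
For a finite $T\in(0,T_\gamma]$ we shall also use the linear system
\begin{equation}
a'=-\mu a+\gamma^{-2}b,\qquad b'=\mu b-a,\qquad a(T)=1,\quad b(T)=0. \label{ab}
\end{equation}
The quotient $b/a$ equals $\lambda_\gamma(T-t)$ as long as $a\ne0$, and $a$, $b$ do not vanish together. Hence $a>0$ on $(0,T]$, and $a(0)=0$ exactly when $T=T_\gamma$. Integration of $(ab)'$ gives
\begin{equation}
\int_0^T(a^2-\gamma^{-2}b^2)\,dt=a(0)b(0). \label{abid}
\end{equation}
One may think of $\G(T)$ as the gain in $L^2(0,T)$ of the uncontrolled scalar equation $\xi'+\mu\xi=w$, $\xi(0)=0$.

\subsection{$H^{\infty}$-control problem and the main results}

We consider the system
\begin{equation}
y'(t)+Ay(t)=w(t)+Bu(t),\qquad z(t)=(y(t),u(t)),\qquad y(0)=y_0, \label{sys}
\end{equation}
with the state $y$, the disturbance $w$, the control $u$ and the output $z$. In the output feedback problem only
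\begin{equation}
m(t)=Cy(t)+v(t) \label{meas}
\end{equation}
is measured, where $v$ is a second disturbance. The hypotheses are:

\smallskip

$(i_1)$ $-A$ generates a $C_0$-semigroup on $H$ and $\|e^{-tA}\|\le e^{-\mu t}$ for $t\ge0$;

$(i_2)$ $B\in L(U,H)$, $C\in L(H,Y)$.

\smallskip

\noindent The system is called dissipative if $(i_1)$ holds with $\mu=0$, that is, if $A$ is $m$-accretive. Coercive operators allow $\mu>0$, while $\mu<0$ admits unstable systems. We define the Hautus constants by
\begin{align*}
\delta_c^2&=\inf\{\|(i\omega+A)^*p\|^2+\|B^*p\|^2:\ \omega\in\mathbb{R},\ p\in D(A^*),\ \|p\|=1\},\\
\delta_o^2&=\inf\{\|(i\omega+A)y\|^2+\|Cy\|^2:\ \omega\in\mathbb{R},\ y\in D(A),\ \|y\|=1\}.
\end{align*}
When they exceed $|\mu|$ we introduce the times
\begin{equation}
L_c=\frac{\pi}{\sqrt{\delta_c^2-\mu^2}},\qquad L_o=\frac{\pi}{\sqrt{\delta_o^2-\mu^2}}. \label{L}
\end{equation}

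A state feedback is a law $u=Fy$ with $F\in L(H,U)$. A controller is a system $x'+A_Kx=B_Km$, $u=C_Kx+D_Km$, where $-A_K$ generates a $C_0$-semigroup on a Hilbert space and the other operators are bounded. Either of them is stabilizing if the closed loop is well posed and exponentially stable. Its level is then the norm in $L^2(0,\infty)$ of the map $w\mapsto z$, respectively $(w,v)\mapsto z$, for zero initial data. The infima of these levels are denoted by $\gs$ and $\go$. The associated Riccati equation is
\begin{equation}
A^*P+PA+P\Gamma P=I,\qquad \Gamma=BB^*-\gamma^{-2}I, \label{ric}
\end{equation}
where $P=P^*\in L(H,H)$ maps $D(A)$ into $D(A^*)$ and the equality holds on $D(A)$. For $\gamma=\infty$ it is the equation of the linear quadratic regulator.

\begin{theorem}
\label{T1.1}
Assume $(i_1)$, $(i_2)$ and $\delta_c>|\mu|$.

(a) We have
\[
1/\delta_c\le\gs\le\G(L_c).
\]
For $\G(L_c)<\gamma\le\infty$ equation (\ref{ric}) has a solution with $0\le P\le\lambda_\gamma(L_c)I$, and $F=-B^*P$ is stabilizing, with level at most $\gamma$.

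(b) If also $\delta_o>|\mu|$, then
\[
\max\{1/\delta_c,1/\delta_o\}\le\go\le\G(L_c+L_o).
\]

(c) These upper bounds are exact. Fix $\mu$ and $d_c,d_o>|\mu|$, and consider all finite dimensional systems with $A-\mu I$ skew-adjoint, $\delta_c\ge d_c$ and $\delta_o\ge d_o$. Compute $L_c,L_o$ from $d_c,d_o$. Then the suprema of $\gs$, of $\go$ and, for fixed $\gamma>\G(L_c)$, of $\|P\|$ are $\G(L_c)$, $\G(L_c+L_o)$ and $\lambda_\gamma(L_c)$.
\end{theorem}

For dissipative systems the upper bounds read
\begin{equation}
\gs\le\frac{2}{\delta_c},\qquad \go\le\frac{2}{\delta_c}+\frac{2}{\delta_o},\qquad
\|P\|\le\gamma\tan\frac{\pi}{\gamma\delta_c}\quad\mbox{for }\gamma>\frac{2}{\delta_c}. \label{diss}
\end{equation}
The condition $\delta_c>|\mu|$ cannot be weakened in a useful way. Indeed, $\delta_c\ge\mu$ always holds, and if $\delta_c=\mu>0$, then $u=0$ already has the level $1/\delta_c$. If $0<d\le-\mu$, then the scalar system $A=-d$, $B=0$ satisfies $(i_1)$, has $\delta_c=d$ and is not stabilizable.

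The upper bounds for the levels remain true if $w$ is replaced by $B_1w$ and $z$ by $(C_1y,u)$, with arbitrary contractions $B_1$ and $C_1$, since the same feedback can be used. The lower bounds are specific to (\ref{sys}).

Next, for $\Delta=(\Delta_{jk})\in L(H\times U,H\times Y)$ we denote by $\Sigma_\Delta$ the plant obtained by setting $(w,v)=\Delta(y,u)$, that is,
\[
y'+(A-\Delta_{11})y=(B+\Delta_{12})u,\qquad m=(C+\Delta_{21})y+\Delta_{22}u.
\]

\begin{theorem}
\label{T1.2}
Assume $(i_1)$ with $\mu=0$ and $(i_2)$. Suppose that each $\Sigma_\Delta$ with $\|\Delta\|<R$ has a stabilizing controller. Then, for every $r<R/4$, there is one controller which stabilizes all $\Sigma_\Delta$ with $\|\Delta\|\le r$. The same holds for state feedback with $R/2$ in place of $R/4$. Neither $1/4$ nor $1/2$ can be increased, even for skew-adjoint matrices $A$.
\end{theorem}

\section{The state feedback case}

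In this section we write $\delta=\delta_c$ and $L=L_c$. We endow $D(A^*)$ with the graph norm and define, for $p\in\mathcal{P}:=H^1(0,\infty;D(A^*))$,
\[
E(p)=\int_0^\infty\left(\|-p'+A^*p\|^2+\|B^*p\|^2\right)dt.
\]
If $p(0)=0$, then extension by zero and the Plancherel theorem give
\begin{equation}
E(p)\ge\delta^2\|p\|_2^2. \label{planch}
\end{equation}
The causality of the control corresponds, by duality, to leaving $p(0)$ free. The following lemma determines what remains of (\ref{planch}) in that case.

\begin{lemma}
\label{L2.1}
Assume $(i_1)$, $B^*\in L(D(A^*),U)$ and $\delta>|\mu|$. Let $W:(0,\infty)\to[0,\delta^2]$ be measurable, and suppose that the solution to
\begin{equation}
a'=-\mu a+Wb,\qquad b'=\mu b-a,\qquad a(L)=1,\quad b(L)=0 \label{abW}
\end{equation}
satisfies $a\ge0$ on $[0,L]$. Then $b(0)>0$ and
\begin{equation}
E(p)\ge\int_0^\infty W(t)\|p(t)\|^2dt+\frac{a(0)}{b(0)}\|p(0)\|^2\quad\mbox{for all }p\in\mathcal{P}. \label{key}
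\end{equation}
\end{lemma}

\noindent\textbf{Proof.} We first construct a weight. Since $(e^{-\mu t}b)'=-e^{-\mu t}a$, the function $b$ is positive on $[0,L)$ and comparable with $L-t$. It satisfies $b''=(\mu^2-W)b$ and $b'(L)=-1$. Let $\nu=\sqrt{\delta^2-\mu^2}$ and set, on $[0,L)$,
\[
\varphi(t)=\frac{\sin\nu t}{\nu},\qquad \chi=\frac{\varphi}{b},\qquad g=\frac ab\ge0.
\]
As $\varphi(L)=0$ and $\varphi'(L)=-1$, we have $\chi(0)=0$ and $\chi(L-)=1$. Moreover,
\[
b^2\chi'=\varphi'b-\varphi b'=\int_t^L(\delta^2-W)\varphi b\,ds.
\]
Hence $\chi'\ge0$, $\chi'=O(L-t)$ and $0\le1-\chi^2=O((L-t)^2)$. It follows that
\[
\theta:=\chi\chi'+(1-\chi^2)g
\]
is nonnegative, with $\theta(0)=g(0)$ and $\theta(L-)=0$.

With $c=\varphi'/\varphi-\mu$ we have, a.e. on $(0,L)$,
\[
g'=W-2\mu g+g^2,\qquad c'=-\delta^2-2\mu c-c^2,\qquad \chi'=(c+g)\chi.
\]
Therefore $\theta=g+c\chi^2$, and
\begin{align}
\theta'+2\mu\theta&=W+g^2+\chi^2(c^2+2cg-\delta^2)\nonumber\\
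&=W+(1-\chi^2)g^2+\chi'^2-\delta^2\chi^2. \label{theta}
\end{align}
The last expression is bounded, so $\theta$ is Lipschitz on $[0,L]$. We extend $\chi$ by $1$ to $[L,\infty)$.

Now let $p\in\mathcal{P}$ and put $f=-p'+A^*p$, $\rho=\|p\|^2$, $j=\re(f,p)$. We apply (\ref{planch}) to $\chi p$. Since $-(\chi p)'+A^*(\chi p)=\chi f-\chi'p$, we get
\[
\int_0^\infty\chi^2\left(\|f\|^2+\|B^*p\|^2\right)dt\ge\int_0^\infty\left(2\chi\chi'j+(\delta^2\chi^2-\chi'^2)\rho\right)dt.
\]
On the other hand, $\|f-gp\|^2\ge0$ yields
\[
\int_0^L(1-\chi^2)\|f\|^2dt\ge\int_0^L(1-\chi^2)(2gj-g^2\rho)\,dt.
\]
Adding these inequalities and using (\ref{theta}) we obtain
\[
E(p)\ge\int_0^L\left(2\theta j+(W-\theta'-2\mu\theta)\rho\right)dt+\delta^2\int_L^\infty\rho\,dt.
\]
Hypothesis $(i_1)$, applied to the adjoint semigroup, gives $\re(A^*p,p)\ge\mu\|p\|^2$, that is,
\begin{equation}
2j\ge-\rho'+2\mu\rho. \label{accr}
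\end{equation}
As $\theta\ge0$, the first integrand is at least $W\rho-(\theta\rho)'$. Since $W\le\delta^2$, this proves (\ref{key}).\hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem \ref{T1.1}(a).} We begin with the lower bound, which is well known. Let a stabilizing feedback have the level $\gamma$ and let $p\in D(A^*)$, $\|p\|=1$. The steady response to $w=e^{i\omega t}p$ is $z=e^{i\omega t}(y_1,u_1)$, with $\|(y_1,u_1)\|\le\gamma$ and $(i\omega+A)y_1-Bu_1=p$. Then
\begin{equation}
1=(y_1,(i\omega+A)^*p)-(u_1,B^*p)\le\gamma\left(\|(i\omega+A)^*p\|^2+\|B^*p\|^2\right)^{1/2}, \label{low}
\end{equation}
whence $\gamma\ge1/\delta$.

Now let $\gamma>\G(L)$. If $\gamma=\infty$, we take $w=0$ below and omit the terms with the factor $\gamma^2$. We have
\[
T_{1/\delta}<\int_{-\infty}^\infty\frac{dx}{1-2\mu x+\delta^2x^2}=L,
\]
so $\G(L)>1/\delta$. Since also $L<T_\gamma$, Lemma \ref{L2.1} applies with $W=\gamma^{-2}$ and gives
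\begin{equation}
E(p)\ge\gamma^{-2}\|p\|_2^2+\lambda_\gamma(L)^{-1}\|p(0)\|^2,\qquad p\in\mathcal{P}. \label{key2}
\end{equation}

Next, we pass to the dual statement. Given $y_0\in H$ and $w\in L^2(0,\infty;H)$, a square integrable pair $(y,u)$ solves (\ref{sys}) in the mild sense if and only if
\[
\int_0^\infty\left((-p'+A^*p,y)-(B^*p,u)\right)dt=(p(0),y_0)+\int_0^\infty(p,w)\,dt=:\Lambda(p)
\]
for all $p\in\mathcal{P}$. For the sufficiency one takes $p(t)=\int_t^\infty e^{-(s-t)A^*}h(s)ds$ with $h\in C_c^\infty(0,\infty;D(A^*))$. By (\ref{key2}), $\Lambda$ is bounded with respect to $E^{1/2}$. By the Riesz theorem such pairs exist, and their least norm is the norm of $\Lambda$. Thus
\[
\min_u\|z\|_2^2=\sup_{p\in\mathcal{P}}\left\{2\re\Lambda(p)-E(p)\right\}.
\]
Let $J_T(u,w)=\int_0^T(\|z\|^2-\gamma^2\|w\|^2)dt$ and $V(y_0)=\sup_w\min_uJ_\infty(u,w)$. Interchanging the two suprema and using (\ref{key2}) we find
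\begin{equation}
V(y_0)=\sup_{p\in\mathcal{P}}\left\{2\re(p(0),y_0)-E(p)+\gamma^{-2}\|p\|_2^2\right\}\le\lambda_\gamma(L)\|y_0\|^2. \label{V}
\end{equation}

The passage from (\ref{V}) to the Riccati equation is the usual one in the theory of differential games (see \cite{BDDM}), and we give it for completeness. By the contraction principle the equation
\[
P(t)x=\int_0^te^{-sA^*}\left(I-P(t-s)\Gamma P(t-s)\right)e^{-sA}x\,ds,\qquad x\in H,
\]
has a self-adjoint strongly continuous solution, which can be continued as long as it is bounded. Let $T$ be in its interval of existence and write $\widehat P(s)=P(T-s)$. The variation of constants formula and the completion of squares give, for $t\le T$ and all $u$, $w$,
\begin{align}
J_t(u,w)+(\widehat P(t)y(t),y(t))&=(P(T)y_0,y_0)+\int_0^t\|u+B^*\widehat Py\|^2ds\nonumber\\
&\quad-\gamma^2\int_0^t\|w-\gamma^{-2}\widehat Py\|^2ds. \label{sq}
\end{align}
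Let $0\le T_1<T$. We choose $u=-B^*\widehat Py$ on $(0,T)$, $w=\gamma^{-2}P(T_1-s)y$ on $(0,T_1)$ and $w=0$ afterwards. Then (\ref{sq}), used for both horizons, shows that
\[
(P(T_1)y_0,y_0)\le J_{T_1}\le J_T\le(P(T)y_0,y_0).
\]
So $P(\cdot)$ is nonnegative and nondecreasing.

Let $u_*$, $w_*$ be the functions generated by the two laws $u=-B^*\widehat Py$, $w=\gamma^{-2}\widehat Py$. By (\ref{sq}), $J_T(u,w_*)-(P(T)y_0,y_0)$ is a homogeneous quadratic form in $u-u_*$. It is convex, hence nonnegative. Extending $w_*$ by zero we deduce that
\[
(P(T)y_0,y_0)=\min_uJ_T(u,w_*)\le V(y_0).
\]
By (\ref{V}), $P(T)$ exists for all $T$ and converges strongly to an operator $P$ with $0\le P\le\lambda_\gamma(L)I$.

Letting $T\to\infty$ we see that (\ref{sq}) holds with the constant operator $P$ in place of $P(T)$ and $\widehat P$. From now on we use it in this form. Taking $u=w=0$, $y_0\in D(A)$, differentiating at $t=0$ and polarizing, we obtain (\ref{ric}). Taking $u=-B^*Py$ we obtain
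\begin{equation}
\|z\|_2^2\le(Py_0,y_0)+\gamma^2\|w\|_2^2. \label{dissip}
\end{equation}
By Datko's theorem this feedback is stabilizing, and its level is at most $\gamma$. For later use we note that (\ref{dissip}) gives $V(y_0)\le(Py_0,y_0)$, so that
\begin{equation}
(Py_0,y_0)=V(y_0). \label{PV}
\end{equation}
This ends the proof.\hfill$\square$

\begin{corollary}
\label{C2.2}
Assume $(i_1)$ with $\mu=0$, $(i_2)$ and $\delta_c>0$. The solution $P$ obtained for $\gamma=\infty$ satisfies
\[
\frac{1}{2\delta_c}\le\|P\|\le\frac{\pi}{\delta_c},
\]
and the linear quadratic regulator $u=-B^*Py$ has level at most $2\pi\gs$.
\end{corollary}

\noindent\textbf{Proof.} The upper bound for $\|P\|$ is $\lambda_\infty(L_c)$. Along the disturbed closed loop, (\ref{ric}) gives $(Py,y)'=-\|z\|^2+2\re(Py,w)$. Hence the level is at most $2\|P\|$, and $1/\delta_c\le\gs\le2\|P\|\le2\pi/\delta_c\le2\pi\gs$.\hfill$\square$

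\section{The output feedback case}

We use the central controller of \cite{DGKF}, \cite{Keulen}. The point is that its coupling condition follows from an inequality for the sum of the two times $L_c$ and $L_o$.

\medskip

\noindent\textbf{Proof of Theorem \ref{T1.1}(b).} The argument (\ref{low}), with $v=0$, gives $\go\ge1/\delta_c$. For $y_1\in D(A)$, the steady response to $(w,v)=e^{i\omega t}((i\omega+A)y_1,-Cy_1)$ is $m=0$, $z=e^{i\omega t}(y_1,0)$. Hence $\go\ge1/\delta_o$.

Let $\G(L_c+L_o)<\gamma<\infty$ and $k=1/\gamma$. Part (a), applied to $(A,B)$ and to $(A^*,C^*)$, provides a solution $0\le P\le\lambda_\gamma(L_c)I$ to (\ref{ric}) and a solution $0\le Q\le\lambda_\gamma(L_o)I$ to
\[
AQ+QA^*+Q(C^*C-k^2I)Q=I.
\]
We claim that
\begin{equation}
\lambda_\gamma(L_c)\lambda_\gamma(L_o)<\gamma^2. \label{coup}
\end{equation}
If $T_\gamma<\infty$, the substitution $x\mapsto\gamma^2/x$ in (\ref{Tg}) shows that $\lambda_\gamma(t)\lambda_\gamma(T_\gamma-t)=\gamma^2$, and (\ref{coup}) follows from $L_o<T_\gamma-L_c$. If $T_\gamma=\infty$, then $\mu\gamma\ge1$, the right-hand side of (\ref{lam}) has a zero in $(0,\gamma]$, and so $\lambda_\gamma<\gamma$.

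By (\ref{coup}) we have $\vartheta:=k^2\|P\|\|Q\|<1$. Thus $X=I-k^2QP$ is invertible, and
\[
S:=X^{-1}Q=Q^{1/2}(I-k^2Q^{1/2}PQ^{1/2})^{-1}Q^{1/2}\ge0.
\]
By the two Riccati equations, $PQ$ preserves $D(A^*)$ and has a bounded commutator with $A^*$. The commutator of $(k^2PQ)^n$ with $A^*$ then has norm $O(n\vartheta^{n-1})$. So the Neumann series for $(X^*)^{-1}$ converges in the graph norm, and $X^*$ maps $D(A^*)$ onto itself. Put $A_1=A-k^2P$. On $D(A^*)$ we calculate
\begin{align*}
&XA_1Q+QA_1^*X^*+Q(C^*C-k^2PBB^*P)Q\\
&\quad=(I+k^2Q^2)-k^2Q(I+k^2P^2)Q-k^2(PQ+QP)+2k^4QP^2Q=XX^*.
\end{align*}
We multiply by $X^{-1}$ on the left and by $(X^*)^{-1}$ on the right. With $A_2=A_1+SC^*C$ this gives
\begin{equation}
A_2S+SA_2^*=I+SC^*CS+k^2SPBB^*PS. \label{S}
\end{equation}
Therefore the solutions to $q'+A_2^*q=PBh$ satisfy
\[
(Sq,q)'\le\gamma^2\|h\|^2-\|q\|^2-\|CSq\|^2,
\]
first for regular data and then, in integrated form, for all data. By Datko's theorem $e^{-tA_2^*}$ is exponentially stable, and the map $h\mapsto(q,-CSq)$ has norm at most $\gamma$. Taking the adjoint of its transfer function we get
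\begin{equation}
\left\|B^*P(s+A_2)^{-1}[\,I,\ -SC^*]\right\|\le\gamma\quad\mbox{for }\re s\ge0. \label{err}
\end{equation}

Consider the controller
\[
x'+(A_1+BB^*P)x=SC^*(m-Cx),\qquad u=-B^*Px.
\]
With $e=y-x$ and $\widetilde w=w-k^2Py$ we have
\[
e'+A_2e=\widetilde w-SC^*v,\qquad u+B^*Py=B^*Pe,
\]
and (\ref{sq}) yields
\begin{equation}
\int_0^t\|z\|^2ds\le(Py_0,y_0)+\int_0^t\left(\gamma^2\|w\|^2+\|B^*Pe\|^2-\gamma^2\|\widetilde w\|^2\right)ds. \label{of}
\end{equation}
For zero initial data, (\ref{err}) and (\ref{of}) imply $\|z\|_2^2\le\gamma^2(\|w\|_2^2+\|v\|_2^2)$.

It remains to prove the stability. Let $w=v=0$ and let the initial data be arbitrary. By (\ref{err}),
\[
\|B^*Pe\|_{L^2(0,t)}\le\gamma\|\widetilde w\|_{L^2(0,t)}+c_1\|e(0)\|,\qquad \widetilde w=-k^2Py.
\]
Inserting this in (\ref{of}) we find
\[
\|y\|_{L^2(0,t)}^2\le c_2\left(\|y_0\|^2+\|e(0)\|^2+\|e(0)\|\,\|y\|_{L^2(0,t)}\right),
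\]
with $c_1,c_2$ independent of $t$. Hence $y$ is square integrable, and then so is $e$. By Datko's theorem the controller is stabilizing.\hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem \ref{T1.2}, existence.} Let $\omega\in\mathbb{R}$, let $p\in D(A^*)$ be a unit vector, and define
\[
\Delta(y,u)=\left(\left[(y,(i\omega+A)^*p)-(u,B^*p)\right]p,\ 0\right).
\]
Every trajectory of $\Sigma_\Delta$ satisfies $(y,p)'=i\omega(y,p)$, whatever the control. So $\Sigma_\Delta$ cannot be stabilized, and $R^2\le\|\Delta\|^2=\|(i\omega+A)^*p\|^2+\|B^*p\|^2$. Thus $\delta_c\ge R$.

In the output feedback case we also take a unit vector $y_1\in D(A)$ and $\Delta(y,u)=(y,y_1)\left((i\omega+A)y_1,-Cy_1\right)$. Then $y=e^{i\omega t}y_1$, $m=0$, $x=0$, $u=0$ solves the closed loop equations for every controller, and so $\delta_o\ge R$.

By (\ref{diss}), $\go\le4/R$. If $r<R/4$, the preceding proof gives a stabilizing controller with $D_K=0$ and level at most $\gamma$, where $\gamma r<1$. For $\|\Delta\|\le r$ the perturbed closed loop is well posed, being a bounded perturbation of the nominal one, and
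\[
\|z\|_{L^2(0,t)}\le c_3(\|y_0\|+\|x(0)\|)+\gamma r\|z\|_{L^2(0,t)}.
\]
So $z$, $\Delta z$ and the state $(y,x)$ are square integrable, and Datko's theorem applies. For state feedback we argue in the same way from $\gs\le2/R$. The sharpness is proved in Section 6.\hfill$\square$

\section{The case of delay or preview}

We suppose now that the control at time $t$ may use the disturbance up to time $t-\tau$. This is a delay for $\tau>0$ and a preview for $\tau<0$. In this section $B$ may be any operator in $L(U,D(A^*)')$, so that boundary controls are included, with no admissibility assumption.

Let $\tau_\pm=\max\{\pm\tau,0\}$. A full information law is a bounded holomorphic function $\Phi=(\Phi_1,\Phi_2)$ on $\{\re s>0\}$, with values in $L(H,H\times U)$, such that
\begin{equation}
(s+A)\Phi_1(s)-e^{-\tau_+s}B\Phi_2(s)=e^{-\tau_-s}I\quad\mbox{in }L(H,D(A^*)'). \label{bez}
\end{equation}
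It assigns to $w$ the solution to $y'+Ay=w+Bu$ whose Laplace transform is $\widehat y=e^{\tau_-s}\Phi_1\widehat w$, $\widehat u=e^{-\tau s}\Phi_2\widehat w$. Its level is $\|\Phi\|_\infty$, and we denote by $\gamma(\tau)$ the infimum of these levels.

\begin{theorem}
\label{T4.1}
Assume $(i_1)$, $B\in L(U,D(A^*)')$ and $\delta_c>|\mu|$. Then, for every real $\tau$,
\[
1/\delta_c\le\gamma(\tau)\le\max\{1/\delta_c,\ \G(L_c+\tau)\}.
\]
The upper bound is exact in the sense of Theorem \ref{T1.1}(c).
\end{theorem}

For dissipative systems the bound is $\max\{1/\delta_c,\ 2/\delta_c+2\tau/\pi\}$. Thus a preview of length $\pi/(2\delta_c)$ always gives exactly the level $1/\delta_c$, and no shorter one does so for all plants. It is known that a finite preview can exhaust the possible improvement (see \cite{MM} for the dual problem in finite dimension). Here the length needed is explicit and uniform.

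\medskip

\noindent\textbf{Proof.} The lower bound follows by applying the adjoint of (\ref{bez}) to $p\in D(A^*)$ and letting $\re s\to0$. Let $\gamma$ be the asserted upper bound, $L=L_c$, $p\in\mathcal{P}$ and $f=-p'+A^*p$. We show that
\begin{equation}
\int_0^\infty\|f\|^2dt+\int_{\tau_+}^\infty\|B^*p\|^2dt\ge\gamma^{-2}\int_{\tau_-}^\infty\|p\|^2dt. \label{del}
\end{equation}

Let $\tau<0$. We take $W=0$ on $(0,|\tau|)$ and $W=\gamma^{-2}\le\delta_c^2$ afterwards. Since $L-|\tau|\le T_\gamma$, the solution to (\ref{abW}) has $a\ge0$ on $[\min\{|\tau|,L\},L]$. To the left of this interval $a'=-\mu a$, so $a\ge0$ there too. Lemma \ref{L2.1} gives (\ref{del}).

Let $\tau\ge0$. Then $\gamma=\G(L+\tau)>1/\delta_c$. We solve (\ref{ab}) with $T=L+\tau=T_\gamma$ and put $g=a/b$, so that $g\ge0$, $g(0)=0$ and $g'=\gamma^{-2}-2\mu g+g^2$. Lemma \ref{L2.1}, applied to $p(\cdot+\tau)$, gives
\[
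\int_\tau^\infty\left(\|f\|^2+\|B^*p\|^2\right)dt\ge\gamma^{-2}\int_\tau^\infty\|p\|^2dt+g(\tau)\|p(\tau)\|^2.
\]
On $(0,\tau)$ we have, by (\ref{accr}),
\[
\|f\|^2\ge2g\re(f,p)-g^2\|p\|^2\ge\gamma^{-2}\|p\|^2-(g\|p\|^2)'.
\]
Integrating and adding we obtain (\ref{del}) again.

We now use Leech's theorem (\cite{Leech}; see also \cite{RR}). Let $G_1$, $G_2$ be bounded holomorphic operator functions on the half-plane, with the same target space, and let $M_1$, $M_2$ be the corresponding multiplication operators between the Hardy spaces $H^2$. If $M_2M_2^*\le\gamma^2M_1M_1^*$, then $G_1\Phi=G_2$ for a holomorphic $\Phi$ with $\|\Phi\|_\infty\le\gamma$. We take $\kappa>-\mu$, the isomorphism $K=(\kappa+A)^{-1}:D(A^*)'\to H$, and
\[
G_1(s)=\frac{1}{s+1}K[\,s+A,\ -e^{-\tau_+s}B\,],\qquad G_2(s)=\frac{e^{-\tau_-s}}{s+1}K|_H.
\]
We identify $H^2$ with $L^2(0,\infty)$ by the Laplace transform. For $h\in L^2(0,\infty;H)$ the function $p(t)=K^*\int_t^\infty e^{t-s}h(s)ds$ belongs to $\mathcal{P}$, and
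\[
M_1^*h=\left(-p'+A^*p,\ -B^*p(\cdot+\tau_+)\right),\qquad M_2^*h=p(\cdot+\tau_-).
\]
So (\ref{del}) is the hypothesis of Leech's theorem, and its conclusion is (\ref{bez}). The exactness is proved in Section 6.\hfill$\square$

\section{An approximating system}

We return to bounded $B$ and to the question of \cite{GM}, the replacement of $P$ by a matrix. Let $H_N\subset D(A^*)$ be increasing nonzero finite dimensional subspaces whose union is a core for $A^*$, and let $\Pi_N$ be the orthogonal projections onto them. We define $A_N:H_N\to H_N$ and $B_N:U\times H\to H_N$ by
\[
A_N^*p=\Pi_NA^*p,\qquad B_N^*p=\left(B^*p,\ (I-\Pi_N)A^*p\right),\qquad p\in H_N.
\]
The second component of $B_N^*$ keeps the residual of the projection, as in the rectangular truncations used to compute pseudospectra (see \cite{Hansen}). It vanishes if $H_N$ is spanned by eigenvectors of $A^*$.

\begin{theorem}
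\label{T5.1}
Assume $(i_1)$, $(i_2)$, $\delta_c>|\mu|$ and $\G(L_c)<\gamma<\infty$. The Hautus constants of $(A_N,B_N)$ decrease to $\delta_c$. For every $N$ the matrix equation
\[
A_N^*P_N+P_NA_N+P_N(B_NB_N^*-\gamma^{-2}I)P_N=I
\]
has a solution with $0\le P_N\le\lambda_\gamma(L_c)I$, such that $P_N\Pi_N$ increases strongly to the operator $P$ of Theorem \ref{T1.1}. If $\varepsilon_N:=\|B^*(P-P_N\Pi_N)\|<1$, then $u=-B^*P_N\Pi_Ny$ stabilizes (\ref{sys}), with level at most $\gamma(1-\varepsilon_N^2)^{-1/2}$. Finally, $\varepsilon_N\to0$ if $B$ is compact, or if $e^{-tA}$ is compact for all $t>0$.
\end{theorem}

\noindent\textbf{Proof.} For $p,q\in H_N$ we have
\[
\|q+A_N^*p\|^2+\|B_N^*p\|^2=\|q+A^*p\|^2+\|B^*p\|^2.
\]
Hence the Hautus constant and the functional $E$ of $(A_N,B_N)$ are obtained from those of $(A,B)$ by restriction to $H_N$. The first assertion follows from the core property. Since $A_N$ satisfies $(i_1)$, Theorem \ref{T1.1}(a) gives $P_N$ and its bound. By (\ref{PV}), $(P_N\Pi_Ny_0,y_0)$ is the supremum in (\ref{V}) restricted to $H^1(0,\infty;H_N)$. These spaces increase and their union is dense in $\mathcal{P}$, which proves the monotone strong convergence.

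For $u=-B^*P_N\Pi_Ny$, identity (\ref{sq}) gives
\[
(1-\varepsilon_N^2)\int_0^t\|z\|^2ds\le(Py_0,y_0)+\gamma^2\|w\|_2^2,
\]
whence the stability and the level. If $B$ is compact, then $(P-P_N\Pi_N)B\to0$ in norm. If the semigroup is compact, then so is $P$, because $\|P-e^{-tA^*}Pe^{-tA}\|=O(t)$ by (\ref{ric}). The quadratic forms of $P-P_N\Pi_N$ are then weakly continuous on the unit ball and decrease to zero, and Dini's theorem gives the convergence in norm.\hfill$\square$

\section{An example}

We prove here Theorem \ref{T1.1}(c) and the sharpness assertions in Theorems \ref{T1.2} and \ref{T4.1}. Fix $\mu$ and $d_c,d_o>|\mu|$, and let $L_c$, $L_o$ be computed from $d_c$, $d_o$ by (\ref{L}). The upper bounds decrease when the Hautus constants increase, so only the lower estimates for the suprema have to be proved.

Choose $0<t_c<L_c$, $0<t_o<L_o$, and $\eta>0$ with $t_c+\eta<L_c$, $t_o+\eta<L_o$. On the circle $\Omega$ of length $L_c+L_o$ we consider the arcs $I_c=(-\eta,t_c)$, $I_o=(-t_o-\eta,0)$ and the transport equation
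\[
y_t+y_x+\mu y=w+\beta1_{\Omega\setminus I_c}u,\qquad m=\beta1_{\Omega\setminus I_o}y+v.
\]
Here $H=U=Y=L^2(\Omega)$, and $A-\mu I=\partial_x$ is skew-adjoint. For $p\in H^1(\Omega)$,
\[
\|(i\omega+A)^*p\|^2+\|B^*p\|^2\ge\mu^2\|p\|^2+\int_\Omega\left(\partial_x|p|\right)^2dx+\beta^2\int_{\Omega\setminus I_c}|p|^2dx.
\]
As $\beta\to\infty$, the infimum of the last two terms over $\|p\|=1$ tends, by the compactness of $H^1(\Omega)$ in $L^2(\Omega)$, to the first Dirichlet eigenvalue of $I_c$. This eigenvalue is $\pi^2/(t_c+\eta)^2>d_c^2-\mu^2$. The same argument applies to the observation, so we can fix $\beta$ such that $\delta_c\ge d_c$ and $\delta_o\ge d_o$.

Let $H_N$ be the space of trigonometric polynomials of degree at most $N$. It reduces $A$, so the Hautus constants of the system
\begin{equation}
(A|_{H_N},\ \Pi_NB,\ C|_{H_N}), \label{ex}
\end{equation}
with the finite dimensional input and output spaces $B^*H_N$ and $CH_N$, are still at least $d_c$ and $d_o$. From now on we work with (\ref{ex}).

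We follow a narrow wave packet. Take $0\ne\psi\in C_c^\infty(-\eta,0)$, and let $\psi_t(x)=(\Pi_N\psi)(x-t)/\|\Pi_N\psi\|$. The translate $\psi(\cdot-t)$ is supported in $I_c$ for $0\le t\le t_c$, and in $I_o$ for $-t_o\le t\le0$. Therefore
\[
\sigma_N:=\max_{0\le t\le t_c}\|B^*\psi_t\|+\max_{-t_o\le t\le0}\|C\psi_t\|\to0\quad\mbox{as }N\to\infty.
\]
For any trajectory, $\xi(t)=(y(t),\psi_t)$ satisfies
\[
\xi'+\mu\xi=(w,\psi_t)+(u,B^*\psi_t).
\]
Let $t_0\le0$ and let $a$ be Lipschitz on $[t_0,t_c]$. Suppose that
\begin{equation}
y(t_0)=a(t_0)\psi_{t_0},\qquad w=(a'+\mu a)\psi_t\mbox{ on }(t_0,t_c),\qquad u=0\mbox{ on }(t_0,0), \label{pack}
\end{equation}
and that $w=0$ elsewhere. Then $y=a\psi_t$ on $[t_0,0]$, and $\|\xi-a\|_{L^2(t_0,t_c)}\le c_4\sigma_N\|u\|_2$, where $c_4$ depends only on $\mu$ and $t_c$. Whatever the control does for $t>0$, we get
\begin{equation}
\|a\|_{L^2(t_0,t_c)}\le(1+c_4\sigma_N)\|z\|_2. \label{blind}
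\end{equation}

\smallskip

\emph{The Riccati solution.} Let $\gamma>\G(L_c)$, $t_0=0$, and let $a$ be given by (\ref{ab}) with $T=t_c$. Then $\|w(t)\|=\gamma^{-2}b(t)$, and (\ref{dissip}), (\ref{blind}), (\ref{abid}) imply
\[
\liminf_{N\to\infty}\|P\|\,a(0)^2\ge\int_0^{t_c}(a^2-\gamma^{-2}b^2)\,dt=\lambda_\gamma(t_c)\,a(0)^2.
\]
We let $t_c\to L_c$ and conclude that the supremum of $\|P\|$ is $\lambda_\gamma(L_c)$.

\smallskip

\emph{State feedback, delay and preview.} Let $T=t_c+\tau>0$ and $\gamma=\G(T)$. We translate the function $a$ of (\ref{ab}) to $[-\tau,t_c]$ and extend it by zero to the left, which is possible since it vanishes at the left end. We put $t_0=-\tau_+$; by time invariance the system may be started from rest at this time. By (\ref{abid}), the disturbance in (\ref{pack}) satisfies $\|a\|_2=\gamma\|w\|_2$. It vanishes before the time $-\tau$, so every full information law gives $u=0$ for $t<0$. By (\ref{blind}),
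\[
\gamma(\tau)\ge(1+c_4\sigma_N)^{-1}\G(t_c+\tau).
\]
We let $N\to\infty$ and $t_c\to L_c$. The other term of the maximum in Theorem \ref{T4.1} is accounted for by the scalar system $A=\mu$, $B=(d_c^2-\mu^2)^{1/2}$, for which $\gamma(\tau)\ge1/d_c$. This completes the proof of Theorem \ref{T4.1}. Since $\gs\ge\gamma(0)$, the supremum of $\gs$ is $\G(L_c)$.

\smallskip

\emph{Output feedback.} We take the same $a$ and $w$ with $\tau=t_o$, and the measurement noise $v=-aC\psi_t$ on $(-t_o,0)$, $v=0$ elsewhere. Then $\|v\|_2\le\sigma_N\|a\|_2$. For every controller the closed loop solution on $(-t_o,0)$ is $y=a\psi_t$, $m=0$, $u=0$. So (\ref{blind}) applies and gives
\[
\liminf_{N\to\infty}\go\ge\G(t_c+t_o).
\]
Letting $t_c\to L_c$ and $t_o\to L_o$ we complete the proof of Theorem \ref{T1.1}(c).

\smallskip

\emph{The constants $1/4$ and $1/2$.} Let $\mu=0$, $d_c=d_o=R$ and $r>R/4$. We have just found a system (\ref{ex}) with $\go>1/r$. Since $A$ is skew-adjoint, $\|(s+A)p\|\ge\|(i\operatorname{Im}s+A)p\|$ for all complex $s$, and similarly for the adjoint. Hence every $\Sigma_\Delta$ with $\|\Delta\|<R$ satisfies both finite dimensional Hautus rank conditions, and it is stabilized by an observer-based controller.

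On the other hand, any controller which stabilizes $\Sigma_0$ has level larger than $1/r$. So for some input $e^{i\omega t}\zeta$ the steady output is $e^{i\omega t}z_1$, with $\|\zeta\|<r\|z_1\|$. The operator $\Delta=\|z_1\|^{-2}(\cdot,z_1)\zeta$ has norm less than $r$, and this undamped motion solves the closed loop equations of $\Sigma_\Delta$, as in \cite{HP}. Thus no controller stabilizes the whole ball of radius $r$. For state feedback and $r>R/2$ the argument is the same. This completes the proof of Theorem \ref{T1.2}.\hfill$\square$

\medskip

Finally, we show why the whole state is disturbed and penalized in (\ref{sys}). The dissipative system
\[
y_1'+y_1=\beta u,\qquad y_2'+y_2-2y_1=w-\beta u,\qquad z=(y_2,u)
\]
satisfies $(s+1)\widehat y_2=\widehat w+\beta\frac{1-s}{1+s}\widehat u$. A control which knows the whole future of $w$ can keep $y_2=0$, with the level $1/\beta$. For any stabilizing feedback the transfer function from $w$ to $y_2$ equals $1/2$ at $s=1$, so its level is at least $1/2$. Hence, for general disturbance and output operators, no universal factor relates the causal optimum to the noncausal one.

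\begin{thebibliography}{99}

\bibitem{BDDM} A. Bensoussan, G. Da Prato, M. C. Delfour, S. K. Mitter, Representation and Control of Infinite Dimensional Systems, 2nd ed., Birkh\"auser, Boston, 2007.

\bibitem{BMR} C. Bergeling, K. A. Morris, A. Rantzer, Closed-form $H_\infty$ optimal control for a class of infinite-dimensional systems, Automatica 117 (2020), 108916.

\bibitem{BPR} C. Bergeling, R. Pates, A. Rantzer, H-infinity optimal control for systems with a bottleneck frequency, IEEE Trans. Automat. Control 66 (2021), 2732--2738.

\bibitem{BZ} N. Burq, M. Zworski, Geometric control in the presence of a black box, J. Amer. Math. Soc. 17 (2004), 443--471.

\bibitem{Datko} R. Datko, Uniform asymptotic stability of evolutionary processes in a Banach space, SIAM J. Math. Anal. 3 (1972), 428--445.

\bibitem{DGKF} J. C. Doyle, K. Glover, P. P. Khargonekar, B. A. Francis, State-space solutions to standard $H_2$ and $H_\infty$ control problems, IEEE Trans. Automat. Control 34 (1989), 831--847.

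\bibitem{Eising} R. Eising, Between controllable and uncontrollable, Systems Control Lett. 4 (1984), 263--264.

\bibitem{GL} P. Gahinet, A. J. Laub, Algebraic Riccati equations and the distance to the nearest uncontrollable pair, SIAM J. Control Optim. 30 (1992), 765--786.

\bibitem{Hansen} A. C. Hansen, On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators, J. Amer. Math. Soc. 24 (2011), 81--124.

\bibitem{HS} B. Helffer, J. Sj\"ostrand, Improving semi-groups bounds with resolvent estimates, arXiv:2103.06792, 2021.

\bibitem{HP} D. Hinrichsen, A. J. Pritchard, Stability radius for structured perturbations and the algebraic Riccati equation, Systems Control Lett. 8 (1986), 105--113.

\bibitem{IM} K. Ito, K. A. Morris, An approximation theory of solutions to operator Riccati equations for $H^\infty$ control, SIAM J. Control Optim. 36 (1998), 82--99.

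\bibitem{Keulen} B. van Keulen, $H_\infty$-Control for Distributed Parameter Systems: A State-Space Approach, Birkh\"auser, Boston, 1993.

\bibitem{Leech} R. B. Leech, Factorization of analytic functions and operator inequalities, Integral Equations Operator Theory 78 (2014), 71--73.

\bibitem{LR} C. Lidstr\"om, A. Rantzer, Optimal $H_\infty$ state feedback for systems with symmetric and Hurwitz state matrix, Proc. American Control Conference, 2016.

\bibitem{GM} G. Marinoschi, Approximating technique for the solution to the $H^\infty$-optimal control problem, arXiv:2611.27520, 2026.

\bibitem{Miller} L. Miller, Controllability cost of conservative systems: resolvent condition and transmutation, J. Funct. Anal. 218 (2005), 425--444.

\bibitem{MM} L. Mirkin, G. Meinsma, When does the $H^\infty$ fixed-lag smoothing performance saturate for finite smoothing lag?, IEEE Trans. Automat. Control 49 (2004), 131--134.

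\bibitem{RC} R. Rajamani, Y. M. Cho, On stability radius and state feedback, Control and Intelligent Systems 32 (2004), 99--103.

\bibitem{RR} M. Rosenblum, J. Rovnyak, Hardy Classes and Operator Theory, Oxford University Press, New York, 1985.

\bibitem{Tsiamis} A. Tsiamis, I. Ziemann, M. Morari, N. Matni, G. J. Pappas, Learning to control linear systems can be hard, arXiv:2205.14035, 2022.

\bibitem{Wei} D. Wei, Diffusion and mixing in fluid flow via the resolvent estimate, Sci. China Math. 64 (2021), 507--518.

\bibitem{Zames} G. Zames, Feedback and optimal sensitivity: model reference transformations, multiplicative seminorms, and approximate inverses, IEEE Trans. Automat. Control 26 (1981), 301--320.

\end{thebibliography}

\end{document}
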